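# The number of queries needed by oracle learners of indexable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Zilles showed that two kinds of query learners are as powerful as behaviourally correct learners of indexable classes: recursive learners using uniformly $K$-r.e. hypothesis spaces, and learners with an oracle for $Tot$ using uniformly recursive ones. No oracle makes further classes learnable. We determine how far these results extend when the restricted superset or disjointness queries are counted.

Suppose that some strategy, not necessarily effective, identifies the $i$-th language of an indexing with at most $f(i)$ queries, where $f$ is recursive, non-decreasing and unbounded. By what asymptotic factor must a deterministic learner with oracle $A$ and a uniformly recursive hypothesis space exceed $f$ in the worst case? We show that the factor takes exactly four values. It is infinite if $A$ does not compute $Tot$. It drops to $2$ when $A$ computes $Tot$, to $3/2$ when $A$ has PA degree over the jump of $Tot$, and to $1$ when $A$ computes a path through every ill-founded recursive tree. In particular, no hyperarithmetical oracle gets below $3/2$. For recursive learners using uniformly $K$-r.e. hypothesis spaces, no $Tot$-recursive function of $f(i)$ bounds the number of queries for all such classes.

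*Key words:* Inductive inference, query learning, query complexity, oracles, recursion theory

## 1 Introduction

Learning models are usually compared by the classes they can learn. Such a comparison shows whether one kind of learner can replace another. It does not show what the replacement costs.

Lange and Zilles [13] compared Gold's [6] learning from positive examples with Angluin's [2] learning from queries. For indexable classes and restricted superset or disjointness queries, they obtained a hierarchy whose top level coincides with behaviourally correct learning. A query learner can reach this level in two ways. It may remain recursive and ask about languages from a uniformly $K$-r.e. family. Or it may ask about languages from a uniformly recursive family and consult an oracle for $Tot$. Stronger oracles add nothing. As far as learnability is concerned, the two ways are therefore equivalent and cannot be improved.

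We show that both conclusions fail once queries are counted. Our benchmark is a strategy that is subject to no computability requirement and may ask about arbitrary languages. We assume that such a strategy learns a given indexing within a recursive, non-decreasing and unbounded query bound, and we ask how close a deterministic machine can come to that bound.

The two ways then differ drastically. A learner with an oracle for $Tot$ never needs more than twice the bound, up to a term of lower order. Recursive learners with uniformly $K$-r.e. hypothesis spaces can be forced to exceed any prescribed $Tot$-recursive function of the bound.

Our main result determines the optimal factor for every oracle, when the hypothesis spaces are uniformly recursive. Without the ability to compute $Tot$, there is no finite factor. With it, the factor is $2$, $3/2$ or $1$. The step from $2$ to $3/2$ occurs exactly at the oracles of PA degree over the third jump of the empty set. The step from $3/2$ to $1$ occurs exactly at the oracles that compute a path through every ill-founded recursive tree. Thus the third jump is no better than the second, the fourth is better than the third, and no further hyperarithmetical oracle improves on the fourth.

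The reason is that a query learner has two jobs. It must find the target, and it must confirm a telltale, that is, a finite subset of the target that excludes all smaller languages of the class. An optimal strategy may do both jobs with the same queries. An oracle for $Tot$ can find such queries for any finite number of targets, but the learner must occasionally change its plan and start again. This costs a factor of $2$. An oracle of PA degree over the third jump can make all plans agree on the answers they expect, so that a new plan can be entered in the middle. This saves half of the loss. To save any more, a learner must be able to find paths through infinitely branching trees.

Our lower bounds show that these losses are unavoidable. The bound $3/2$ holds for a class of regular languages, even against hyperarithmetical hypothesis spaces. It also yields a threshold for the purely combinatorial problem: approximating the achievable query bound within a factor below $3/2$ is $\Sigma^1_1$-hard, whereas an arithmetical condition suffices for every factor above $3/2$.

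Earlier work on query complexity and on computable learners is discussed in Section 7.

## 2 Preliminaries and basic results

### 2.1 Notations

For recursion theory we follow Rogers [14]. Languages are subsets of $\Sigma^*$, where $\Sigma$ is a finite alphabet containing $a$ and $b$. The complement of $L$ is $\overline L$, and $\subset$ denotes proper inclusion. For a string $\sigma$, we write $\sigma|j$ for its prefix of length $j$. Two strings are *comparable* if one is a prefix of the other.

An *indexing* of a class $\mathcal C$ is a uniformly recursive family $(L_i)_{i\in\mathbb N}$ whose members are exactly the languages in $\mathcal C$. A class with an indexing is *indexable*. Target languages are always non-empty.

$K$ is the halting problem, $Tot$ is the index set of the total recursive functions, and $A'$ is the jump of $A$. Thus $Tot\equiv_T K'$. The $K$-r.e. sets are the $\Sigma^0_2$ sets. The oracle $Tot$ decides $\Sigma^0_2$ predicates, and $Tot'$ decides $\Sigma^0_3$ predicates. A *path* through a tree is always infinite, and a tree with a path is *ill-founded*.

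A set $A$ is *PA over* $Tot'$ if it computes a path through every infinite $Tot'$-recursive binary tree. We use the following standard facts, see Jockusch and Soare [11] and Simpson [16].

- Such a set computes $Tot'$, and it computes a path through every infinite $Tot'$-recursive tree with recursively bounded branching.
- $Tot''$ is PA over $Tot'$, but $Tot'$ is not.
- There are disjoint $\Sigma^0_4$ sets $Z_0,Z_1$ such that $A$ is PA over $Tot'$ iff $A$ computes a function $e:\mathbb N\to\{0,1\}$ with $k\notin Z_{e(k)}$ for all $k$. One may take $Z_j=\{k\mid\varphi_k^{Tot'}(k)=j\}$.

We call $A$ a *path oracle* if it computes a path through every ill-founded recursive tree $T\subseteq\mathbb N^{<\mathbb N}$. The following facts go back to Kleene, see [14,15].

- Every $\Sigma^1_1$ class is the projection of the set of paths through a recursive tree. Hence a path oracle computes a member of every non-empty arithmetical class. In particular, it is PA over $Tot'$.
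- Kleene's $\mathcal O$ is a path oracle.
- Some ill-founded recursive tree has no hyperarithmetical path.
- Ill-foundedness of recursive trees is $\Sigma^1_1$-complete.

### 2.2 Query learning

Let $L$ be the target. A *restricted superset query* for $V$ asks whether $V\supseteq L$. A *restricted disjointness query* for $V$ asks whether $V\cap L=\emptyset$. A query learner *identifies* $L$ if, given truthful answers, it stops after finitely many queries with a correct hypothesis. Queries and hypotheses are indices in a *hypothesis space*, a family of languages that comprises the target class. Learners are deterministic unless stated otherwise. An $A$-recursive learner may consult the oracle $A$, and such consultations do not count as queries.

As in [13], $rSupQ_{\rm rec}[A]$ is the collection of indexable classes that some $A$-recursive learner identifies with restricted superset queries in some uniformly recursive hypothesis space. For disjointness queries we write $rDisQ$, and other subscripts indicate other kinds of hypothesis spaces. $BcTxt_{\rm r.e.}$ is the collection of indexable classes that are behaviourally correctly learnable from text. These are exactly the indexable classes in which every $L$ has a *telltale*: a finite $F\subseteq L$ such that no $L'$ in the class satisfies $F\subseteq L'\subset L$. See Angluin [1] and Baliga et al. [3].

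**Theorem 1 (Lange and Zilles [13, Theorems 6 and 13])** *For every set $A$,*
$$rSupQ_{\rm rec}[Tot]=rDisQ_{\rm rec}[Tot]=rSupQ_{K\text{-r.e.}}[A]=rDisQ_{K\text{-r.e.}}[A]=BcTxt_{\rm r.e.}.$$

We treat the two kinds of queries together. A *test* is a language $G$. Its *outcome* is $1$ if $G$ *hits* the target, that is, if $G\cap L\ne\emptyset$. Otherwise $G$ *misses* the target and the outcome is $0$. A disjointness query for $V$ is the test $V$, and a superset query for $V$ is the test $\overline V$.

A *strategy* is an arbitrary partial function that assigns to a string of outcomes either the next test or a final hypothesis. Every query learner defines a strategy, but a strategy need not be effective in any sense.

### 2.3 Counting queries

**Definition 2** *A* task *consists of an indexing $(L_i)_{i\in\mathbb N}$ and a recursive, non-decreasing, unbounded function $f:\mathbb N\to\mathbb N$.*

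1. *The task is* feasible *if some strategy identifies every $L_i$ with at most $f(i)$ tests.*
2. *A strategy or learner* achieves the factor $\gamma$ *if, for some constant $d$, it identifies every $L_i$ with at most $\gamma f(i)+d$ tests.*
3. *$\rho(A)$ is the infimum of all $\gamma\ge1$ such that, for every feasible task, some $A$-recursive learner with a uniformly recursive hypothesis space achieves the factor $\gamma$. If there is no such $\gamma$, then $\rho(A)=\infty$.*

A uniformly recursive family can be extended by the complements of its members. So $\rho(A)$ is the same for superset queries, for disjointness queries, and for both together.

**Theorem 3** *For every set $A$,*
$$
\rho(A)=\begin{cases}
\infty, & \text{if } Tot\not\le_T A,\\
2, & \text{if } Tot\le_T A \text{ and } A \text{ is not PA over } Tot',\\
3/2, & \text{if } A \text{ is PA over } Tot' \text{ and is not a path oracle},\\
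1, & \text{if } A \text{ is a path oracle}.
\end{cases}
$$

The proof is completed in Section 6.

## 3 Upper bounds

Fix a task $((L_i)_{i\in\mathbb N},f)$ with target class $\mathcal C$. The set $I_n=\{i\mid f(i)\le n\}$ is finite, and a list of its elements can be computed from $n$.

Suppose $P$ assigns tests to binary strings. A language $L$ *follows* $\sigma$ under $P$ if, for every $j<|\sigma|$, the outcome of $P(\sigma|j)$ on $L$ is the $(j+1)$-st bit of $\sigma$. Any two strings that $L$ follows under $P$ are comparable.

**Definition 4** *An* $n$-plan *is a pair $(P,r)$. Here $P$ assigns a finite set of words to each binary string of length less than $n$, and $r$ assigns to each $i\in I_n$ a binary string of length at most $f(i)$. For all $i,j\in I_n$ we require:*

- *(P1) $L_i$ follows $r(i)$ under $P$.*
- *(P2) If $L_i=L_j$, then $r(i)=r(j)$. Otherwise $r(i)$ and $r(j)$ are incomparable.*
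- *(P3) No $L\in\mathcal C$ with $L\subset L_i$ follows $r(i)$ under $P$.*

*A* complete plan *is a pair $(G,r)$, where $G$ assigns an arbitrary test to each binary string, $|r(i)|\le f(i)$ for all $i\in\mathbb N$, and (P1) and (P2) hold for all $i,j\in\mathbb N$ with $G$ in place of $P$.*

For an $n$-plan, (P1) is decidable, (P2) is $K$-recursive, and (P3) is $\Pi^0_2$. So $Tot$ decides whether a given finite object is an $n$-plan. For $m\le n$, every $n$-plan restricts to an $m$-plan.

A feasible task has a complete plan. Take a strategy that witnesses feasibility. Let $G(\sigma)$ be its test after the outcomes $\sigma$, or $\emptyset$ if it makes none, and let $r(i)$ be its string of outcomes on $L_i$.

Given a complete plan, let $G^n(\sigma)$ consist of the length-lexicographically least word of $G(\sigma)\cap L_i$ for each $i\in I_n$ such that $\sigma1$ is a prefix of $r(i)$. This finite set can be computed from $n$ and $\sigma$ relative to $(G,r)$.

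**Lemma 5** *Let $(G,r)$ be a complete plan. Suppose that $P(\sigma)$ is finite and $G^n(\sigma)\subseteq P(\sigma)\subseteq G(\sigma)$ whenever $|\sigma|<n$. Then $P$ and the restriction of $r$ to $I_n$ form an $n$-plan. In particular, a feasible task has an $n$-plan for every $n$.*

*Proof.* Let $i\in I_n$. If $\sigma1$ is a prefix of $r(i)$, then $G^n(\sigma)$ hits $L_i$. If $\sigma0$ is a prefix of $r(i)$, then $G(\sigma)$ misses $L_i$. This gives (P1). Condition (P2) is inherited.

For (P3), suppose $L_j\subseteq L_i$ follows $r(i)$ under $P$. Then it also follows $r(i)$ under $G$. The outcomes $1$ are preserved because $P(\sigma)\subseteq G(\sigma)$. The outcomes $0$ are preserved because the corresponding tests $G(\sigma)$ miss even $L_i$. Hence $r(i)$ and $r(j)$ are comparable, and $L_j=L_i$. □

To *run* an $n$-plan $(P,r)$ *with bound* $t\le n$ means to carry out the following instructions.

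- Start with the empty string $\sigma$. While $|\sigma|<t$ and $\sigma\notin r(I_n)$, make the test $P(\sigma)$ and append its outcome to $\sigma$.
- If now $\sigma=r(i)$ for some $i\in I_n$, make the test $\overline{L_i}$. If it misses, return the hypothesis $L_i$ and stop learning.

A run makes at most $t+1$ tests. By (P3), it never returns a wrong hypothesis for a target in $\mathcal C$.

Suppose the target is $L_i$ with $i\in I_n$. If $|r(i)|\le t$, then by (P1) and (P2) the run identifies $L_i$ with $|r(i)|+1$ tests. If $|r(i)|>t$, it makes exactly the tests $P(r(i)|j)$ for $j<t$.

**Theorem 6** *For every feasible task there is an $A$-recursive learner with a uniformly recursive hypothesis space that identifies every $L_i$ with at most*

1. *$2f(i)+O(\sqrt{f(i)})$ queries, if $Tot\le_T A$;*
2. *$\frac32f(i)+O(\sqrt{f(i)})$ queries, if $A$ is PA over $Tot'$;*
3. *$f(i)+O(\sqrt{f(i)})$ queries, if $A$ is a path oracle.*

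*In (1) and (2), feasibility may be replaced by the existence of an $n$-plan for every $n$.*

*Proof.* The hypothesis space consists of the languages $L_i$, the finite languages, and the complements of both. The learners store the outcomes of their finite tests and never ask for a stored outcome again.

Let $t_k=2^{2^k}$, so that $t_{k+1}=t_k^2$ and $\sum_{j<k}(t_j+1)=O(\sqrt{t_k})$. Each learner works in phases $k=0,1,2,\dots$ and returns hypotheses only through runs of plans. Phase $k$ always includes a run, with bound $t_k$, of an $n$-plan for some $n\ge t_k$. Hence every target is identified, and it remains to count the tests. Disregarding finitely many indices, we assume that the target is $L_i$ with
$$t_k<f(i)\le t_{k+1},\qquad k\ge1.$$

*ad (1).* In phase $j$, the learner finds a $t_j$-plan with the help of $Tot$ and runs it with bound $t_j$. Phases $0,\dots,k$ cost at most $t_k+O(\sqrt{t_k})$ tests. Phase $k+1$, if reached, succeeds with at most $f(i)+1$ tests.

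*ad (2).* Consider the tree whose nodes on level $n$ are the second components of $n$-plans, ordered by restriction. It is infinite and has recursively bounded branching. Being a node is r.e. in $Tot$, so the tree is $Tot'$-recursive. Hence $A$ computes one function $r$ whose restriction to each $I_n$ belongs to some $n$-plan. Using $Tot$, the learner can then find for every $j$ a map $P_j$ that forms a $t_{j+1}$-plan with this $r$. Phase $j$ is as follows.

- (a) Run $P_j$ with bound $t_j$, obtaining a string $\sigma$. If $|\sigma|<t_j$, end the phase.
- (b) Extend $\sigma$ by making the tests of $P_{j+1}$, until $\sigma\in r(I_{t_{j+1}})$ or $|\sigma|=2t_j$.
  (\* The new plan is entered at $\sigma$. Its first $t_j$ tests are skipped. \*)
- (c) If now $\sigma\in r(I_{t_{j+1}})$, run $P_j$ with bound $2t_j$.
  (\* The first $t_j$ outcomes are stored from (a). \*)

Phase $j$ costs $O(t_j)$ tests, so the phases before phase $k$ cost $O(\sqrt{f(i)})$. Put $\ell=|r(i)|\le f(i)$. The target follows $r(i)$ under both $P_k$ and $P_{k+1}$. We count the tests made from phase $k$ on.

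If $\ell\le t_k$, step (a) succeeds with at most $\ell+1$ tests.

If $t_k<\ell\le2t_k$, step (b) reaches $r(i)$ and step (c) succeeds. The number of tests is at most $t_k+2(\ell-t_k)+1\le\frac32\ell+1$.

If $\ell>2t_k$, step (c) is skipped, and step (a) of phase $k+1$ succeeds. The $\ell+1$ tests of that run include those already made in step (b) of phase $k$. So the number of tests is at most $t_k+\ell+1\le\frac32\ell+1$.

*ad (3).* The complete plans form a non-empty arithmetical class, so $A$ computes a complete plan $(G,r)$. For $|\sigma|<t_{j+1}$, let
$$P_j(\sigma)=G^{\max\{t_{j+1},\,|\sigma|^8\}}(\sigma).$$
By Lemma 5, this gives a $t_{j+1}$-plan. In phase $j$ the learner runs it with bound $t_j$.

Again the phases before phase $k$ cost $O(\sqrt{f(i)})$ tests. Put $\ell=|r(i)|$. If $\ell\le t_k$, phase $k$ succeeds with at most $\ell+1$ tests. Otherwise phase $k+1$ succeeds with a run of $\ell+1$ tests. Since $t_{k-1}^8=t_{k+2}$, we have $P_k(\sigma)=P_{k+1}(\sigma)$ for $t_{k-1}\le|\sigma|<t_k$. Thus this run includes all tests of phase $k$ except at most $t_{k-1}\le\sqrt{f(i)}$. □

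The lower bounds below concern deterministic learners, and this restriction is necessary. The following observation uses the familiar device of choosing phase lengths at random, see Chrobak and Kenyon-Mathieu [4].

**Proposition 7** *For every feasible task there is a randomised $Tot$-recursive learner with a uniformly recursive hypothesis space that always identifies $L_i$ and asks at most $f(i)+O(f(i)/\log f(i))$ queries in expectation.*

*Proof.* In phase $j$, choose $\xi$ uniformly from $\{0,\dots,2^j-1\}$, put $n_j=2^\xi t_j<t_{j+1}$, and run an $n_j$-plan with bound $n_j$. Let $t_k<f(i)\le t_{k+1}$ with $k\ge1$.

The first phase with $n_j\ge f(i)$ has $j\le k+1$ and succeeds with at most $f(i)+1$ tests. The phases $j\le k-2$ cost $O(\sqrt{f(i)})$. For $j\in\{k-1,k\}$, the possible values of $n_j$ below $f(i)$ sum to less than $2f(i)$, and each has probability $2^{-j}$. Their contribution to the expectation is $O(f(i)/2^k)=O(f(i)/\log f(i))$. □

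## 4 Classes with prescribed telltales

All our lower bounds have the same form. We choose a family of principal languages and specify which finite sets a learner has to confirm in each of them. The lemma in this section turns such a specification into a task.

**Definition 8** *A* certificate system *consists of the following.*

1. *An infinite recursive set $X$ of* names, *and a recursive* cost *$c:X\to\mathbb N$ such that $\{x\mid c(x)\le n\}$ is finite and a list of its elements can be computed from $n$.*
2. *A uniformly recursive family $(R_x)_{x\in X}$ and a recursive set $B$ of words. The sets $B_x=R_x\cap B$ are pairwise incomparable under inclusion, and the sets $U_x=R_x\setminus B$ are infinite. Some infinite recursive set of words is disjoint from $B$ and from all $R_x$.*
3. *A $\Pi^0_2$ predicate '$F$* certifies *$x$' on finite sets $F\subseteq U_x$, which is preserved when $F$ is enlarged within $U_x$.*

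*The system is* solvable *if some strategy identifies every $R_x$ with at most $c(x)$ tests, in such a way that the words $w\in U_x$ for which it has tested $\{w\}$ together certify $x$.*

Write $c^+(x)=c(x)+1+\lfloor\sqrt{2c(x)}\rfloor$. A *witness* for a test that hits a language is a word in their intersection.

**Lemma 9** *From a certificate system one can effectively construct a task $((L_i)_{i\in\mathbb N},f)$, with target class $\mathcal C$, that has the following properties.*

1. *For every $x$ there is an $i$ with $L_i=R_x$ and $f(i)=c^+(x)$.*
2. *If a finite set $F\subseteq U_x$ does not certify $x$, then $B_x\cup F\in\mathcal C$. Every member of $\mathcal C$ is some $R_x$ or a finite extension of some $B_x$.*
3. *Suppose a strategy identifies all members of $\mathcal C$. In its run on $R_x$, choose an arbitrary witness for each test that hits $R_x$. Then the chosen witnesses that lie in $U_x$ certify $x$.*
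4. *If the system is solvable, then the task is feasible.*

*Proof.* Choose a recursive predicate $Q$ such that $F$ fails to certify $x$ iff $\exists u\,\forall v\,Q(x,F,u,v)$. Number the triples $(x,F,u)$ effectively by $j=1,2,\dots$. Fix an effective one-one listing $\omega_{j,v}$ of the unused words provided by Definition 8(2). For the $j$-th triple, let
$$D_j=B_x\cup F\cup J_j,\qquad
J_j=\begin{cases}\{\omega_{j,v}\},&\text{if $v$ is least such that } Q(x,F,u,v)\text{ fails},\\ \emptyset,&\text{if there is no such } v.\end{cases}$$
The family $(D_j)_{j\ge1}$ is uniformly recursive. Adding a word in this way to withdraw a sublanguage is the device used in [13, Theorems 7 and 10].

Let $n_j$ be the sum of $|F|+2$ over the first $j$ triples. Give $R_x$ the weight $c^+(x)$ and $D_j$ the weight $2n_j^2$. The finitely many items of weight at most $n$ can be computed from $n$. List all items by non-decreasing weight. Let $L_i$ be the $i$-th item and $f(i)$ its weight. Then (1) and (2) hold.

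*ad (3).* Let $F$ be the set of chosen witnesses in $U_x$. If $F$ does not certify $x$, then $B_x\cup F\in\mathcal C$. This is a proper subset of $R_x$ that contains all chosen witnesses. It therefore produces the same outcomes as $R_x$, and the strategy fails to identify it.

*ad (4).* We combine two procedures, which need not be effective.

The first follows the strategy that solves the system. If it receives exactly the outcomes of that strategy's complete run on some $R_x$, it tests $\overline{R_x}$ and returns $R_x$ if this test misses. If it cannot proceed, it tests $\emptyset$ from then on. It identifies $R_x$ with at most $c(x)+1$ tests.

This procedure never errs. A target $L\in\mathcal C$ on which it returns $R_x$ is a subset of $R_x$ and contains a set certifying $x$. By incomparability, $L\cap B=B_x$. If $L$ were some $D_j$, then $J_j$ would be empty. So $L\setminus B$ would not certify $x$, contrary to Definition 8(3). Hence $L=R_x$.

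The second procedure checks $D_1,D_2,\dots$ in turn. For $D_j=B_x\cup F\cup J_j$, it tests $\overline{D_j}$ and every singleton contained in $F\cup J_j$. It returns $D_j$ if the first test misses and all others hit. A target that passes this check satisfies $L\cap B=B_x$, again by incomparability, and thus equals $D_j$. So this procedure never errs either, and it identifies $D_j$ with at most $n_j$ tests.

In round $m=1,2,\dots$, let the first procedure make $m$ tests and then let the second make one. Stop as soon as either returns a hypothesis. On $R_x$, at most $\lfloor\sqrt{2c(x)}\rfloor$ rounds are completed before the first procedure succeeds, so at most $c^+(x)$ tests are made. On $D_j$, at most $n_j$ rounds are needed, and hence at most $2n_j^2$ tests. □

By (1), a strategy that achieves the factor $\gamma$ on this task identifies every $R_x$ with at most $\gamma'c(x)+O(1)$ tests, for each $\gamma'>\gamma$.

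In the systems below, different symbols denote different words under a fixed effective coding, which leaves an infinite recursive set of words unused.

Our first application shows that the oracle $Tot$ in Theorem 1 is necessary even for feasible tasks. It adapts the halting-problem arguments of Lange and Zeugmann [12] and of [13].

**Theorem 10** *There is a feasible task whose target class belongs to $rSupQ_{\rm rec}[A]$ or to $rDisQ_{\rm rec}[A]$ only if $Tot\le_T A$.*

*Proof.* Fix a recursive enumeration of $K$ and a $K$-recursive enumeration of $K'$. Let $\mu(2e)$ be the stage at which $e$ enters $K$, and let $\mu(2e+1)$ be the stage at which $e$ enters $K'$. In either case the value is $0$ if $e$ never enters. The predicate $z\ge\mu(k)$ is $\Pi^0_2$.

Take the names $k\in\mathbb N$, and put
$$B=\{y_k\mid k\in\mathbb N\},\qquad B_k=\{y_k\},\qquad U_k=\{u_{k,z}\mid z\in\mathbb N\}.$$
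Let $c(k)=k+2$. Let $F$ certify $k$ iff it contains some $u_{k,z}$ with $z\ge\mu(k)$. The system is solvable: test $\{y_0\},\{y_1\},\dots$ until $k$ is found, and then test $\{u_{k,\mu(k)}\}$.

Suppose an $A$-recursive learner $M$ identifies the class from Lemma 9 in a uniformly recursive hypothesis space. Given $k$, for $s=0,1,\dots$ simulate $s$ steps of $M$ on the finite target $\{y_k,u_{k,0},\dots,u_{k,s}\}$. The answers for this target are computable. Stop at the first $s$ for which $M$ returns a hypothesis containing $u_{k,s+1}$.

The search ends, since for large $s$ the simulation reproduces the run on $R_k$. For the $s$ found, $M$ fails on the finite target. By Lemma 9(2), this implies $s\ge\mu(k)$. So $A$ computes an upper bound for $\mu$. Its values at even arguments yield $K$, and then its values at odd arguments yield $K'$. □

## 5 The cost of uniformly K-r.e. hypothesis spaces

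By Theorem 1, a uniformly $K$-r.e. hypothesis space can replace the oracle $Tot$. We now show that the replacement can be extremely expensive. The principal languages of the example have telltales of only three words, but these cannot be confirmed by queries with small indices.

**Theorem 11** *For every $Tot$-recursive function $g$ there is a feasible task $((L_i)_{i\in\mathbb N},f)$ with the following property. Every $K$-recursive learner that identifies all $L_i$ in a uniformly $K$-r.e. hypothesis space asks more than $g(f(i))$ queries on $L_i$ for infinitely many $i$. This holds even if it may combine restricted superset and disjointness queries.*

*Proof.* Use the sets $B$, $B_k$ and $U_k$ from the preceding proof, with $U_k$ ordered by the index $z$, and put $c(k)=k+3$.

Let $(V_e)_{e\in\mathbb N}$ be the standard numbering of the $K$-r.e. languages. Let $V_{e,s}$ be the finite part of $V_e$ enumerated in $s$ steps with oracle $K$. Let $(\psi_j)_{j\in\mathbb N}$ be the standard numbering of the $K$-partial recursive functions from binary strings to numbers. Define
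$$\lambda(n)=\max\bigl(\{0\}\cup\{\psi_j(\sigma)\mid j\le n,\ |\sigma|\le n,\ \psi_j(\sigma)\text{ is defined}\}\bigr),$$
$$h(k)=1+\lambda\bigl(k+g(c^+(k))\bigr).$$
Both functions are $Tot$-recursive. By the limit lemma, $h$ has a $K$-recursive approximation. Taking running maxima, we obtain $K$-recursive values $h_s(k)$ that are non-decreasing in $s$ and have a finite limit $h^*(k)\ge h(k)$.

At stage $s$, place the following *markers* for every $e<h_s(k)$:

- one on the first word of $U_k\cap V_{e,s}$, if there is such a word;
- one on the first word of $U_k\setminus V_{e,s}$.

Let $E(k,s)$ be the set of words marked at stage $s$. Let $F$ certify $k$ iff $F\not\subseteq E(k,s)$ for all $s$. This predicate is $\Pi^0_2$ and is preserved under enlarging $F$.

First, we show that some two-element set certifies $k$. Put $m=h^*(k)$ and consider the first $N$ words of $U_k$. There are at most $2m$ markers. Once placed, a marker of the first kind only moves down, and a marker of the second kind only moves up. Record the position of a marker as one of the $N$ words or as 'elsewhere or absent'. This record changes at most $N+1$ times.

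Hence the restrictions of the sets $E(k,s)$ to the first $N$ words take at most $2m(N+1)+1$ different values. Each contains fewer than $2m^2$ pairs. For large $N$, they cannot cover all $N(N-1)/2$ pairs.

So the system is solvable: find $k$ with $k+1$ tests, and then test the two words of a certifying pair. Take the feasible task from Lemma 9.

Second, let $M$ be a learner as in the statement. Its hypothesis space translates recursively into $(V_e)_{e\in\mathbb N}$. So there is a $j$ such that $\psi_j(\sigma)$ is a $V$-index of the language that $M$ queries after the outcomes $\sigma$.

Suppose that $k\ge j$ and that $M$ asks at most $g(c^+(k))$ queries on $R_k$. Then each of its tests is $V_e$ or $\overline{V_e}$ for some $e<h(k)$. For all sufficiently large $s$, each of these tests that meets $U_k$ also meets $E(k,s)$, because the corresponding marker has settled. Every other test that hits $R_k$ contains $y_k$. Thus all witnesses can be chosen in $\{y_k\}\cup E(k,s)$, contrary to Lemma 9(3).

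Hence $M$ asks more than $g(c^+(k))$ queries on $R_k$ for every $k\ge j$. Lemma 9(1) completes the proof. □

The range of functions $g$ is best possible. For the recursive disjointness query learner provided by Theorem 1, the answers on $L_i$ can be computed from $i$ with the help of $Tot$. So its number of queries is bounded by a $Tot$-recursive function of $f(i)$, which depends on the task.

## 6 The grading of oracles above Tot

The remaining lower bounds do not depend on the particular form of the hypothesis space. They only use the following property.

**Definition 12** *Let $S$ be a strategy that identifies all members of $\mathcal C$. It is* $A$-observable *if some $A$-recursive procedure solves the following problem. The input is a string of outcomes after which $S$ makes a test in its run on some member of $\mathcal C$, together with a decision procedure for a recursive language $Y$. The question is whether that test hits $Y$.*

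If the test hits $Y$, then $A$ can also find a witness, by trying the singletons contained in $Y$.

An $A$-recursive learner with $Tot\le_T A$ is $A$-observable whenever its tests come from a uniformly $K$-r.e. family, since the question is then $\Sigma^0_2$. This covers both kinds of queries in uniformly recursive or uniformly r.e. spaces, and disjointness queries in uniformly $K$-r.e. spaces. For superset queries in uniformly $K$-r.e. spaces the question is $\Sigma^0_3$, so such a learner is $(A\oplus Tot')$-observable.

We begin with the factor $3/2$. A learner below this factor must devote more than half of its tests to a single branch of a given tree, and it must do so at all sufficiently late times. This forces the branches to converge.

**Theorem 13** *From a non-empty recursive tree $T\subseteq\mathbb N^{<\mathbb N}$ one can effectively construct a task, all of whose languages are regular, such that:*

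1. *If $T$ has a path, then the task is feasible.*
2. *If an $A$-observable strategy achieves a factor below $3/2$, then $T$ has an $A$-recursive path.*

*Proof.* For $m\ge1$ let $y_m=ab^m$. For a non-empty string $\tau=(\tau_1,\dots,\tau_m)$ of numbers, let $u_\tau=ba^{\tau_1}\cdots ba^{\tau_m}$. We say that these words have *level* $m$. Let $Y$ be the set of all of them, and let $B=\{y_m\mid m\ge1\}$.

The names are the numbers $n\ge1$, with $c(n)=n$. The language $R_n$ consists of all words in $Y$ whose level is not $n$. A finite set $F$ certifies $n$ iff there is a $\tau\in T$ of length $n-1$ such that
$$u_{\tau|1},\dots,u_{\tau|(n-1)}\in F.$$
This is a certificate system. Take the task from Lemma 9. Since all $R_n$ and $B_n$ are regular, all its languages are regular.

*ad (1).* Let $p$ be a path through $T$. Test $\{u_{p|1}\},\{u_{p|2}\},\dots$ until a test misses. On $R_n$ this happens at the $n$-th test, and the earlier words certify $n$. So the system is solvable.

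*ad (2).* Let $S$ be such a strategy. There are a rational $\varepsilon$ with $0<\varepsilon<1/2$ and a number $d\in\mathbb N$ such that $S$ makes at most $(3/2-\varepsilon)n+d$ tests on every $R_n$.

Using $A$, simulate $S$ on the language $Y$, and choose a witness for each test that hits $Y$. Suppose $t$ tests have been made. If $n$ is not the level of any witness so far, then all outcomes and witnesses are valid for $R_n$. There are infinitely many such $n$, so $S$ must make another test. Hence the simulation continues forever.

Fix $t$. One of these numbers $n$ is at most $t+1$. Complete the first $t$ tests to the run on this $R_n$, choosing arbitrary witnesses for the later tests. By Lemma 9(3), there is a $\tau\in T$ of length $n-1$ such that each of $u_{\tau|1},\dots,u_{\tau|(n-1)}$ is a chosen witness. Select one test for each of these words. The number of tests not selected is at most
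$$(1/2-\varepsilon)n+d+1\le(1/2-\varepsilon)t+d+2.$$
So at least $(1/2+\varepsilon)t-d-2$ of the first $t$ tests are selected.

Let $W_t$ be the set of all non-empty $\eta\in T$ such that $u_\eta$ is the witness of one of the first $t$ tests of the simulation. Let $E_t$ be a largest chain in $W_t$ under the prefix order. Both sets can be computed with the help of $A$, and we have just shown that
$$|E_t|\ge(1/2+\varepsilon)t-d-2.$$
The chains $E_t$ and $E_{t+1}$ lie in $W_{t+1}$, which has at most $t+1$ elements. Therefore
$$|E_t\cap E_{t+1}|\ge2\varepsilon t-2d-5.$$

Let $\eta_t$ be the longest string in $E_t$, or the empty string if $E_t=\emptyset$. Then $\eta_t$ and $\eta_{t+1}$ have a common prefix of length at least $2\varepsilon t-2d-5$. Consequently, for every $m$, the string $\eta_t|m$ is defined and is the same for all $t\ge(m+2d+5)/(2\varepsilon)$. These strings form an $A$-recursive path through $T$. □

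For the factor $2$, we must also prevent the learner from entering a new plan in the middle. We give it two ways of learning, called colours. Either colour suffices to find the target, but work done in one colour does not shorten the work in the other. A learner below the factor $2$ must then commit itself to one colour, and this colour must supply certificates for arbitrarily large targets.

**Theorem 14** *There is a feasible task such that, for every set $A$, if an $A$-observable strategy achieves a factor below $2$, then $A$ is PA over $Tot'$.*

*Proof.* Let $Z_0,Z_1$ be the sets from Section 2.1. Write $k\notin Z_e$ as $\forall m\,\exists z\,\Gamma_0(k,e,m,z)$, where $\Gamma_0$ is $\Pi^0_2$. Let $\Gamma(k,e,n,z)$ be the $\Pi^0_2$ predicate $\forall m\le n\,\exists z'\le z\,\Gamma_0(k,e,m,z')$. Then:

- if $k\notin Z_e$, then $\exists z\,\Gamma(k,e,n,z)$ holds for all $n$;
- if $k\in Z_e$, then it holds for only finitely many $n$.

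We proceed in four steps.

- (A) We define a certificate system.
- (B) We show that it is solvable.
- (C) We describe an adversary.
- (D) We use the adversary to compute, for each $k$, some $e$ with $k\notin Z_e$.

*ad (A).* An *address* of depth $n$ is a string $(\alpha_1,\dots,\alpha_n)$ with $\alpha_j\in\{0,\dots,j\}$. An address of depth $j-1$ thus has $j+1$ *children*. Code the addresses of depth $n$ effectively by distinct binary strings of length $\ell_n=\lceil\log_2 (n+1)!\rceil$.

The *side addresses* of $\alpha$ are the children of its proper prefixes that are not themselves prefixes of $\alpha$. An address of depth $n$ has $s_n=1+2+\dots+n$ side addresses. Put $s_0=0$.

For each $k$, let $Y_k$ consist of the following words.

- For each colour $e\in\{0,1\}$ and each non-empty address $\alpha$, there are a *path word* $p(k,e,\alpha)$, an *end word* $y(k,e,\alpha)$, and *code words* $v(k,e,\alpha,j)$ for $1\le j\le\ell_{|\alpha|}$. These words have colour $e$ and *sit at* $\alpha$.
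- For each $z\in\mathbb N$ there is an uncoloured word $u(k,z)$.

The names are the triples $x=(k,\alpha^0,\alpha^1)$, where $\alpha^0$ and $\alpha^1$ are addresses of the same depth $n\ge1$. The language $R_x$ is obtained from $Y_k$ by removing, for both colours $e$,

- the path words $p(k,e,\beta)$ for all non-empty prefixes $\beta$ of $\alpha^e$;
- the end word $y(k,e,\alpha^e)$;
- the code words $v(k,e,\alpha^e,j)$ for which the $j$-th bit of the code of $\alpha^{1-e}$ is $0$.

Let $B$ be the set of all end words. Each $B_x$ consists of all but two end words of $Y_k$, and these two determine $x$. So the sets $B_x$ are pairwise incomparable.

A finite set $F\subseteq U_x$ *certifies $x$ in colour $e$* if it contains $p(k,e,\beta)$ for all side addresses $\beta$ of $\alpha^e$, as well as some $u(k,z)$ with $\Gamma(k,e,n,z)$. It certifies $x$ if it does so in some colour. This predicate is $\Pi^0_2$ and is preserved under enlarging $F$. Finally, let
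$$c(x)=k+s_n+2n+\ell_n+2.$$

*ad (B).* The following strategy solves the system.

- Test $Y_0,Y_1,\dots$ until $k$ is found. This takes $k+1$ tests. Choose $e$ with $k\notin Z_e$.
- For $j=1,2,\dots$, test individually the path words of colour $e$ at all $j+1$ children of $\alpha^e|(j-1)$. The only miss reveals $\alpha^e|j$. Then test the end word of colour $e$ at that address, to see whether $j=n$. Altogether this takes $s_n+2n$ tests.
- Test individually the $\ell_n$ code words of colour $e$ at $\alpha^e$. They reveal $\alpha^{1-e}$.
- Test one word $u(k,z)$ with $\Gamma(k,e,n,z)$, and return $R_x$.

So the task from Lemma 9 is feasible.

*ad (C).* Let $S$ be an $A$-observable strategy that achieves a factor below $2$. Then there are rationals $\gamma<2$ and $d$ such that $S$ makes at most $\gamma c(x)+d$ tests on every $R_x$. We have $c(x)=k+s_n+o(s_n)$ and $s_{n-1}=s_n-n$. Hence there is a recursive function $N$ such that, for every name $x=(k,\alpha^0,\alpha^1)$ of depth $n\ge N(k)$,
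$$S\text{ makes fewer than }s_n+s_{n-1}\text{ tests on }R_x.\tag{$*$}$$

Fix $k$. The adversary maintains two *current addresses* $\beta^0,\beta^1$, initially empty, and chooses a witness whenever it gives the outcome $1$. A child $\delta$ of $\beta^e$ is *touched* if some witness of colour $e$ sits at $\delta$ or at an extension of $\delta$. Let
$$H=\{p(k,e,\beta)\mid e\in\{0,1\},\ \beta\text{ is a non-empty prefix of }\beta^e\}.$$
A test $G$ of $S$ is treated as follows.

- If $G$ misses $Y_k\setminus H$, give the outcome $0$.
- Otherwise give the outcome $1$ and choose a witness in $G\cap(Y_k\setminus H)$. If now some $\beta^e$ has only one untouched child, replace $\beta^e$ by that child.

This procedure is $A$-recursive, uniformly in $k$.

A witness touches at most one child of a current address. When a new address becomes current, no witness of its colour sits at it or at any of its extensions. It follows that, after each test has been treated, both current addresses have at least two untouched children, and no word of $H$ is a witness.

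Let $m_e$ be the number of tests so far whose witness has colour $e$. To move $\beta^e$ from depth $j-1$ to depth $j$, exactly $j$ of its children must be touched, and all of them were untouched on arrival. Hence
$$s_{|\beta^e|}\le m_e.$$

At any moment between tests, put $m=\max\{m_0,m_1\}$, and let $n$ be determined by
$$s_{n-1}\le m<s_n.$$
Then $n>|\beta^e|$ for both colours. For each $e$, choose an address $\alpha^e$ of depth $n$ that has an untouched child of $\beta^e$ as a prefix. We call the resulting name $x=(k,\alpha^0,\alpha^1)$ *available*.

All outcomes and witnesses so far are valid for an available $x$. The outcomes $0$ are valid because $H$ only grows and $R_x\subseteq Y_k\setminus H$. The witnesses lie in $R_x$ because each word of $Y_k\setminus R_x$ either belongs to $H$, or has some colour $e$ and sits at an untouched child of $\beta^e$ or at an extension of it.

There are always at least two available names. So $S$ never stops, and the simulation continues forever. Moreover, the number of tests made so far is at most $\gamma c(x)+d$ for an available $x$, and this quantity depends only on $k$ and $n$. Hence $n$, which never decreases, tends to infinity.

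*ad (D).* Consider any moment with $n\ge N(k)$, and take an available name $x$. Complete the dialogue so far to the run of $S$ on $R_x$, choosing arbitrary further witnesses. By Lemma 9(3), the witnesses in $U_x$ certify $x$ in some colour $e$.

This run has at least $s_n$ tests with a witness of colour $e$. It also has at least $m_{1-e}$ tests with a witness of colour $1-e$. By $(*)$,
$$m_{1-e}<s_{n-1}\le m.$$
So at this moment $m_e>m_{1-e}$. By the definition of certification, $\exists z\,\Gamma(k,e,n,z)$ holds as well.

Thus, once $n\ge N(k)$, the counters $m_0$ and $m_1$ are never equal. Each test raises at most one counter, and only by one. So the colour $e$ with the larger counter never changes again. For this colour, $\exists z\,\Gamma(k,e,n,z)$ holds for arbitrarily large $n$, and therefore $k\notin Z_e$.

The oracle $A$ computes this colour from $k$ by running the adversary until $n\ge N(k)$. Hence $A$ is PA over $Tot'$. □

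*Proof of Theorem 3.* The upper bounds follow from Theorem 6. If $Tot\not\le_T A$, then Theorem 10 gives $\rho(A)=\infty$.

Now let $Tot\le_T A$. Every $A$-recursive learner with a uniformly recursive hypothesis space is then $A$-observable. If $A$ is not PA over $Tot'$, Theorem 14 gives $\rho(A)\ge2$. If $A$ is not a path oracle, apply Theorem 13 to an ill-founded recursive tree without an $A$-recursive path. This gives $\rho(A)\ge3/2$. □

Since only observability was used, richer hypothesis spaces do not remove these losses.

**Corollary 15**

1. *If $Tot\le_T A$, the value of $\rho(A)$ is unchanged when uniformly r.e. hypothesis spaces are admitted. For disjointness queries, uniformly $K$-r.e. spaces may be admitted as well. The latter also holds for superset queries if, in addition, $A$ is Turing comparable with $Tot'$.*
2. *There is a feasible task consisting of regular languages on which no hyperarithmetical learner achieves a factor below $3/2$ with a hypothesis space whose membership relation is hyperarithmetical.*

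*Proof. ad (1).* The upper bounds remain valid. The lower bounds follow from Theorems 13 and 14 and the remarks after Definition 12. For superset queries in uniformly $K$-r.e. spaces and $Tot\le_T A\le_T Tot'$, note that the learner is $Tot'$-observable and that $Tot'$ is not PA over itself.

*ad (2).* Such a learner is observable relative to the jump of the join of its oracle and the membership relation of its hypothesis space. This set is hyperarithmetical. Apply Theorem 13 to an ill-founded recursive tree without a hyperarithmetical path. □

The constant $3/2$ is also a threshold for unrestricted strategies. Let $Gap_\gamma$ be the following promise problem. Given programs for a task, distinguish the case that the task is feasible from the case that no strategy achieves the factor $\gamma$.

**Corollary 16** *For $1\le\gamma<3/2$, the problem $Gap_\gamma$ is $\Sigma^1_1$-hard. For $\gamma>3/2$, its two cases are separated by a $\Pi^0_4$ predicate.*

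*Proof.* Every successful strategy is $A$-observable for some set $A$. So Theorem 13 maps ill-founded trees to feasible tasks, and well-founded trees to tasks on which no strategy achieves a factor below $3/2$. This proves the first claim.

For the second, take the $\Pi^0_4$ predicate 'for every $n$ there is an $n$-plan'. It holds for feasible tasks by Lemma 5. Whenever it holds, Theorem 6(2) provides a strategy that achieves every factor above $3/2$. □

## 7 Conclusions

The characterisations of Lange and Zilles [13] mark the point at which further resources stop making new indexable classes learnable. We have shown that the number of queries continues to depend on these resources. A uniformly $K$-r.e. hypothesis space can be a very costly substitute for the oracle $Tot$. Above $Tot$, the worst-case factor for deterministic learners with uniformly recursive hypothesis spaces improves exactly twice.

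The closest earlier work is [13] and its extension to arbitrary classes of r.e. languages by Jain, Lange and Zilles [10]. These papers compare collections of learnable classes. So does Stephan's study [17] of teachers combined with oracles in function learning.

Query complexity has been studied extensively up to polynomial bounds. Hellerstein et al. [9] characterise polynomial-query learnability by certificates, and they replace computationally unbounded learners by efficient ones with an oracle from the polynomial hierarchy. Hayashi et al. [8] give characterisations for Boolean concept classes that include superset and disjointness queries. In online learning, Hasrati and Ben-David [7] and Delle Rose et al. [5] separate the mistake bounds of computable learners from those of unrestricted ones. We know of no earlier determination of the exact overhead as a function of the oracle in the model of [13].

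Several of our tools are classical. Lemma 9(3) is the telltale argument of Angluin [1], in the form used in [13, Theorem 6]. The treatment of a single address in Theorem 14 is the usual adversary that gives up one candidate per query, as in Angluin [2]. Restarting in phases of growing length is standard in competitive analysis [4]. The new ingredients are the overlapping plans of Theorem 6, the marker argument of Theorem 11, and the extraction of a path or a separating function from any learner below the respective factor.

We have not determined the factor for uniformly $K$-r.e. hypothesis spaces with every oracle. Theorem 11 treats the oracles computable from $K$, and Corollary 15 treats those that compute $Tot$, with a further restriction for superset queries. For other oracles, a learner might combine its own oracle with a small number of undecidable answers from the teacher. It is open whether this produces values other than $1$, $3/2$, $2$ and $\infty$.
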